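\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the asymptotic minimax risk of aggregating parallel stochastic gradient runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several machines run stochastic gradient descent independently, with steps $c_\gamma k^{-\alpha}$, $1/2<\alpha<1$, on samples of arbitrary deterministic sizes. We determine how well the minimizer can be estimated from all their iterates. The objectives are smooth and strongly convex, the linearization error of their gradient at the minimizer is at most quadratic, and the noise has four moments. As the dimension and the largest local sample size tend to infinity, we find the minimax quadratic risk with its exact constant, uniformly in the number of machines and in the allocation of the data. It is the usual bound for averaging, with the total sample size replaced by an explicit effective sample size. It is attained by giving the $k$-th iterate of every machine a weight proportional to $(1-(t/k)^\alpha)_+$, for a suitable $t$. In every fixed dimension $d\ge2$, the same formula holds up to a constant factor. In infinite dimension, we deduce a necessary and sufficient condition on the allocation for parallelization to cost nothing asymptotically.
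\end{abstract}

\section{Introduction}

Large samples are often collected by machines which receive very different amounts of data and for which communication is expensive. The cheapest strategy is to let each machine work alone and to merge the results once. For averages of empirical risk minimizers, upper bounds are given in \cite{ZDW} and a lower bound in \cite{SSZ}, while \cite{TJS} compares weightings when a server holds a sample of a different size. For smooth convex objectives and equal sample sizes, \cite{WBSS} finds the minimax rate over all first-order methods with a given number of communication rounds, up to logarithmic factors.

\medskip
\noindent When the data arrive sequentially, the standard local method is Stochastic Gradient Descent (SGD) \cite{RM} with steps $c_\gamma k^{-\alpha}$, followed by averaging \cite{Rup,PJ}. Godichon-Baggioni and Saadane \cite{GBS} run it on $p$ machines with sample sizes $n_1,\dots,n_p$ and take the mean of all $n=\sum_i n_i$ iterates. They bound the quadratic risk of this Parallelized Averaged Stochastic Gradient (PASG) estimate by $L_1/(\mu^2n)$ plus remainders which grow with $p$. Here $L_1$ bounds the noise variance and $\mu$ bounds the curvature from below. Other upper bounds are proved in \cite{DP,SOP}. The closest lower bounds that we know restrict the way in which the iterates are merged. The bias of divide-and-conquer SGD is bounded from below in \cite{CLZ}, and the bias of averaged SGD is computed on a scalar example in \cite{BNS}. For a single run on a quadratic objective, \cite{SL} characterizes the exact minimax value among convex combinations of the iterates. These results do not say whether the loss caused by many machines comes from averaging or from the runs themselves.

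\medskip
\noindent In this paper, we keep the runs of \cite{GBS} and allow any measurable function of all their iterates as an estimate. We work under a uniform version of the strongly convex assumptions of \cite{GBS}. When the dimension and $\max_in_i$ are large, we prove that the minimax risk is equivalent to
\[
\frac{L_1}{\mu^2\nu},\qquad\text{where}\qquad \nu=\min_{t\ge0}\Big\{\frac{t^{2\alpha}}{b^2}+\sum_{i=1}^p\sum_{k=1}^{n_i}\big(1-(t/k)^\alpha\big)_+^2\Big\}
\]
and $b$ is an explicit constant. No relation between $p$, the $n_i$ and the dimension is required, and the order $1/\nu$ is already correct in the plane. A weighted average attains the bound with one message per machine. With equal sample sizes, the rate $1/n$ is therefore out of reach in dimension at least two as soon as $p\gg n^{1-1/(2\alpha)}$, whatever is done with the iterates. We also compute the worst-case risk of PASG when all the $n_i$ are large. It has the optimal order for equal sample sizes, but it can lose a power of $n$ for unequal ones.

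\medskip
\noindent The reason is that the $k$-th iterate may stay at distance about $k^{-\alpha/2}$ from the minimizer. The gradient observed there then locates the minimizer only up to an unknown error of order $k^{-\alpha}$. This resembles the approximately linear model of Sacks and Ylvisaker \cite{SY}, and our weights are the minimax linear weights of that model. That linear rules can become exactly minimax in high dimension goes back to Pinsker \cite{Pin}, and spreading the noise over many coordinates is also used in \cite{SL}. Our main work is to construct objectives and gradient noises for which the random points visited by SGD realize this worst case, with no loss in the constant and for any number of machines.

\medskip
\noindent Section~\ref{sec:frame} defines the estimates and Section~\ref{sec:res} states the results. Section~\ref{sec:num} evaluates them for $\alpha=2/3$. All the proofs are in Section~\ref{sec:proofs}.

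\section{Framework and algorithms}\label{sec:frame}

\subsection{Parallel stochastic gradient runs}
Let $H\neq\{0\}$ be a separable Hilbert space. A \emph{problem} consists of the law of a random variable $X$ and of a function $g$, differentiable in its second argument. We wish to estimate the minimizer $m$ of $G(h)=\E[g(X,h)]$, $h\in H$. Fix $c_\gamma>0$ and $\alpha\in(1/2,1)$, and put $\gamma_k=c_\gamma k^{-\alpha}$. The machines $i=1,\dots,p$ start from the same deterministic point $m_{i,1}=m_1$ and compute
\[
m_{i,k+1}=m_{i,k}-\gamma_kY_{i,k},\qquad Y_{i,k}=\nabla_hg(X_{i,k+1},m_{i,k}),\qquad 1\le k\le n_i,
\]
where the $X_{i,k}$ are independent copies of $X$. We call the deterministic vector $(n_1,\dots,n_p)$ the \emph{allocation}, and we write
\[
n=\sum_{i=1}^pn_i,\qquad N=\max_in_i,\qquad \sum_{i,k}=\sum_{i=1}^p\sum_{k=1}^{n_i}.
\]
An \emph{estimate} is any measurable function of the $n$ pairs $(m_{i,k},Y_{i,k})$. The PASG estimate of \cite{GBS} is $\widehat m_n=n^{-1}\sum_{i,k}m_{i,k}$.

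\subsection{The effective sample size and the weighted algorithm}
Given $b>0$, define for $t\ge0$
\[
\omega_k(t)=\big(1-(t/k)^\alpha\big)_+,\qquad F(t)=\frac{t^{2\alpha}}{b^2}+\sum_{i,k}\omega_k(t)^2,\qquad \nu=\min_{t\ge0}F(t).
\]
We call $\nu$ the \emph{effective sample size}. As a function of $t^\alpha$, $F$ is strictly convex and continuously differentiable. Its minimizer $t_*\in(0,N)$ is the unique solution of
\begin{equation}\label{foc}
t_*^\alpha=b^2\sum_{i,k}k^{-\alpha}\omega_k(t_*).
\end{equation}
Write $\omega_k=\omega_k(t_*)$. Equation \eqref{foc} gives $t_*^{2\alpha}/b^2=\sum_{i,k}(1-\omega_k)\omega_k$, so that $\nu=\sum_{i,k}\omega_k\le n$. Moreover, $t_*\le T$ implies $T^\alpha\ge b^2\sum_{k\le N}k^{-\alpha}\omega_k(T)$, and this series diverges. Hence
\begin{equation}\label{tinf}
t_*\to\infty\quad\text{as }N\to\infty,\quad\text{uniformly in the allocation.}
\end{equation}
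The weighted estimate is
\[
\widetilde m_n=\frac1\nu\sum_{i,k}\omega_k\,m_{i,k}.
\]
Once $t_*$ has been computed from the allocation, each machine updates its sum $\sum_k\omega_km_{i,k}$ recursively and sends it at the end.

\section{Convergence results}\label{sec:res}

\subsection{The minimax risk}
Fix $0<\mu<\Lambda$, positive constants $R,C,L_1$, and $L_2\ge L_1^2$. Let $\mathcal P$ be the class of problems which satisfy the following assumptions for all $h\in H$.
\begin{itemize}
\item[\textbf{(A1)}] $G$ is twice continuously differentiable, $\mu I\preceq\nabla^2G(h)\preceq\Lambda I$, and $\|m_1-m\|\le R$.
\item[\textbf{(A2)}] With $\Gamma=\nabla^2G(m)$,
\[
\|\nabla G(h)-\Gamma(h-m)\|\le C\|h-m\|^2.
\]
\item[\textbf{(A3)}] The noise $\xi(h)=\nabla G(h)-\nabla_hg(X,h)$ is centered, and
\[
\E\|\xi(h)\|^2\le L_1(1+\|h-m\|^2),\qquad \E\|\xi(h)\|^4\le L_2(1+\|h-m\|^4).
\]
\end{itemize}
Up to the values of the constants, these are assumptions (H1)--(H5) of \cite{GBS}, with a uniform bound on the Hessian. We refer to $\alpha,c_\gamma,\mu,\Lambda,R,C,L_1,L_2$ as the \emph{parameters}. From now on,
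\[
b=\frac{c_\gamma C\sqrt{L_1}}{2\mu},\qquad \mathcal R=\inf_{\check m}\ \sup_{\mathcal P}\ \E\|\check m-m\|^2,
\]
where the infimum runs over all estimates. These may use the parameters and the allocation.

\begin{theo}\label{th:up}
For every $\eps>0$ there is $N_0$, depending only on $\eps$ and the parameters, such that for every $H$ and every allocation with $N\ge N_0$,
\[
\sup_{\mathcal P}\E\|\widetilde m_n-m\|^2\le(1+\eps)\frac{L_1}{\mu^2\nu}.
\]
\end{theo}

The matching lower bound is our main result.

\begin{theo}\label{th:low}
For every $\eps>0$ there are $N_0$ and $d_0$, depending only on $\eps$ and the parameters, such that the following hold for every allocation with $N\ge N_0$.
\begin{itemize}
\item[(i)] If $d_0\le\dim H\le\infty$, then
\[
\mathcal R\ge(1-\eps)\frac{L_1}{\mu^2\nu}.
\]
\item[(ii)] If $\dim H=\infty$, this bound remains true when $\mathcal P$ is restricted to the problems $g(X,h)=G(h)-\langle X,h\rangle$ with $X$ centered and Gaussian.
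\item[(iii)] If $\dim H\ge2$, then $\mathcal R\ge c/\nu$, where $c>0$ depends only on the parameters.
\end{itemize}
\end{theo}

\noindent\textbf{Remark:}
\begin{itemize}
\item The number of machines is unrestricted. Since $\nu\le F(N)=N^{2\alpha}/b^2$, no number of runs of length at most $N$ brings the minimax risk below the order $N^{-2\alpha}$, even in the plane.
\item The constant $b$ need not be known to reach the optimal order. If $\widetilde m_n$ is computed with another fixed value $b'$, Theorem~\ref{th:up} holds with the extra factor $\max(b/b',b'/b)^2$.
\item The hard problems depend on the allocation, as is usual for minimax bounds. In (i) and (iii), the functions $g(X,\cdot)$ are smooth but oscillate quickly, which the assumptions of \cite{GBS} allow. In (ii), they have the same Hessian as $G$.
\item We do not determine the exact constant in a fixed finite dimension, nor the minimax rate in dimension one. The lower bounds concern the runs of Section~\ref{sec:frame}, and not other local algorithms.
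\end{itemize}

\subsection{Comparison with the PASG algorithm}
The next result replaces the remainder terms of \cite[Theorem 3.1]{GBS} by a single term, which cannot be improved.

\begin{theo}\label{th:pasg}
As $\min_in_i\to\infty$, uniformly in $H$ and in the allocation,
\[
\sup_{\mathcal P}\E\|\widehat m_n-m\|^2\sim\frac{L_1}{\mu^2}\bigg[\frac1n+\frac{b^2}{(1-\alpha)^2}\Big(\frac1n\sum_{i=1}^pn_i^{1-\alpha}\Big)^2\bigg].
\]
\end{theo}

In this regime, the worst-case risk of PASG is thus equivalent to $L_1/(\mu^2n)$ if and only if $\sum_in_i^{1-\alpha}=o(\sqrt n)$. The best estimate needs less.

\begin{cor}\label{cor}
Consider any sequence of allocations with $N\to\infty$.
\begin{itemize}
\item[(i)] If $\dim H=\infty$, then $\mathcal R\sim L_1/(\mu^2n)$ if and only if
\[
\sum_{i=1}^p\min\big(n_i,\,n^{1/(2\alpha)}\big)=o(n).
\]
\item[(ii)] If $\dim H=\infty$ and all the $n_i$ are equal, then, with $\vartheta=b^2n(p/n)^{2\alpha}$,
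\[
\mathcal R\sim\frac{L_1}{\mu^2n\,\mathcal E(\vartheta)},\qquad \mathcal E(\vartheta)=\min_{0\le\tau\le1}\Big\{\frac{\tau^{2\alpha}}\vartheta+\int_\tau^1\big(1-(\tau/u)^\alpha\big)^2du\Big\}.
\]
\item[(iii)] If $\dim H\ge2$ and all the $n_i$ are equal, then $\mathcal R\asymp n^{-1}+(p/n)^{2\alpha}$.
\end{itemize}
\end{cor}

\noindent\textbf{Remark:}
\begin{itemize}
\item The remainders displayed in \cite[Theorem 3.1]{GBS} are $o(1/n)$ when $p$ is negligible with respect to both $n^{1-1/(2\alpha)}$ and $n^{(1-\alpha)/(2-\alpha)}$. For equal sample sizes, Theorem~\ref{th:pasg} removes the second condition, and Corollary~\ref{cor} shows that no estimate can remove the first in infinite dimension.
\item For $\alpha=2/3$, both exponents equal $1/4$. A remark in the 2017 arXiv version of \cite{GBS} gives the range $p=o(\sqrt n)$ for this case. By Corollary~\ref{cor}(iii), no estimate has worst-case risk $O(1/n)$ on that whole range.
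\end{itemize}

\section{Numerical illustration}\label{sec:num}
We take $\dim H=\infty$ and $\alpha=2/3$, the exponent used in the experiments of \cite{GBS}. Suppose first that the sample sizes are equal. With $s=\tau^{1/3}$, the function minimized in $\mathcal E(\vartheta)$ is $s^4/\vartheta+(1-s)^3(1+3s)$. Its derivative is $4s^3/\vartheta-12s(1-s)^2$, so its minimum is at $s=x/(1+x)$, where
\[
x=\sqrt{3\vartheta}=\sqrt3\,b\,(p^4/n)^{1/6}.
\]
As $n/p\to\infty$, we obtain
\[
\mathcal R\sim\frac{L_1}{\mu^2n}\cdot\frac{(1+x)^3}{1+3x},\qquad \sup_{\mathcal P}\E\|\widehat m_n-m\|^2\sim\frac{L_1}{\mu^2n}\,(1+3x^2).
\]
The table gives the two factors which multiply $L_1/(\mu^2n)$. Their ratio tends to $9$ as $x\to\infty$.
\begin{center}
\begin{tabular}{l|ccccc}
$x$ & $0$ & $0.5$ & $1$ & $2$ & $5$\\ \hline
Minimax & $1$ & $1.35$ & $2$ & $3.86$ & $13.5$\\
PASG & $1$ & $1.75$ & $4$ & $13$ & $76$
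\end{tabular}
\end{center}
For an unequal allocation, take about $n^{4/5}$ machines with about $n^{1/10}$ observations each, and put the remaining data on one machine. The condition of Corollary~\ref{cor}(i) holds, so the worst-case risk of $\widetilde m_n$ is equivalent to $L_1/(\mu^2n)$. By Theorem~\ref{th:pasg}, that of PASG has order $n^{-1/3}$.

\section{Proofs}\label{sec:proofs}

\subsection{Decomposition of the algorithm and weighted sums}
In this subsection, $K$ denotes constants which depend only on the parameters, and all $o(1)$ terms are uniform over $H$ and $\mathcal P$. We repeatedly use the following form of Chung's lemma \cite{Chu}.

\begin{lem}\label{lem:chung}
Let $q\ge0$ and $x_{k+1}=(1-\lambda_k\gamma_k)x_k+c_k\gamma_k^{q+1}$, where $\lambda_k\to\lambda>0$ and $c_k\to c$. Then $x_k/\gamma_k^q\to c/\lambda$.
\end{lem}
\begin{proof}
Since $(\gamma_k/\gamma_{k+1})^q=1+o(\gamma_k)$, the sequence $y_k=x_k/\gamma_k^q-c/\lambda$ satisfies $|y_{k+1}|\le(1-\lambda\gamma_k/2)|y_k|+o(\gamma_k)$ for large $k$. As $\sum\gamma_k=\infty$, it tends to $0$.
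\end{proof}

When the coefficients $1-\lambda_k\gamma_k$ are nonnegative, a sequence satisfying the corresponding inequality is dominated by the solution of the equality. This is the source of all the uniformity below.

Consider one machine and drop the index $i$. Put $e_k=m_k-m$ and $\xi_{k+1}=\nabla G(m_k)-Y_k$. Let $\kappa_k=\max(|1-\mu\gamma_k|,|1-\Lambda\gamma_k|)$, which equals $1-\mu\gamma_k$ for large $k$. By (A1), $\|e_k-\gamma_k\nabla G(m_k)\|\le\kappa_k\|e_k\|$. We combine this with (A3) and with
\[
\|u+v\|^4\le\|u\|^4+4\|u\|^2\langle u,v\rangle+8\|u\|^2\|v\|^2+3\|v\|^4
\]
to get
\begin{align*}
\E\|e_{k+1}\|^2&\le(\kappa_k^2+L_1\gamma_k^2)\E\|e_k\|^2+L_1\gamma_k^2,\\
\E\|e_{k+1}\|^4&\le(\kappa_k^4+K\gamma_k^2)\E\|e_k\|^4+K\gamma_k^2\E\|e_k\|^2+K\gamma_k^4.
\end{align*}
Lemma~\ref{lem:chung} then gives
\begin{equation}\label{mom}
\E\|e_k\|^2\le(1+o(1))\frac{L_1}{2\mu}\gamma_k,\qquad \E\|e_k\|^4\le K\gamma_k^2.
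\end{equation}
Split $e_k=e_k'+e_k''$, where $e_1'=0$ and $e'_{k+1}=(I-\gamma_k\Gamma)e_k'+\gamma_k\xi_{k+1}$. Then $\E e_k'=0$, $\|e_1''\|\le R$, and by (A3) and (A2),
\[
\E\|e'_{k+1}\|^2\le\kappa_k^2\E\|e_k'\|^2+L_1\gamma_k^2(1+K\gamma_k),\qquad \|e''_{k+1}\|\le\kappa_k\|e_k''\|+C\gamma_k\|e_k\|^2.
\]
Taking $L^1$ and $L^2$ norms in the last inequality and applying Lemma~\ref{lem:chung} again,
\begin{equation}\label{split}
\E\|e_k'\|^2\le(1+o(1))\frac{L_1}{2\mu}\gamma_k,\qquad \E\|e_k''\|\le(1+o(1))\frac{CL_1}{2\mu^2}\gamma_k,\qquad \E\|e_k''\|^2\le K\gamma_k^2.
\end{equation}

\begin{lem}\label{lem:weights}
For every $\eps>0$ there is $T$, depending only on $\eps$ and the parameters, with the following property. For every problem in $\mathcal P$, every allocation and all deterministic weights $w_{i,k}\ge0$ which vanish for $k<T$,
\[
\E\Big\|\sum_{i,k}w_{i,k}(m_{i,k}-m)\Big\|^2\le(1+\eps)\frac{L_1}{\mu^2}\Big[\sum_{i,k}w_{i,k}^2+b^2\Big(\sum_{i,k}w_{i,k}k^{-\alpha}\Big)^2\Big].
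\]
\end{lem}
\begin{proof}
Here $o(1)$ refers to $T\to\infty$. The machines are independent, so the left-hand side is the squared norm of the mean plus the sum of the variances of the $p$ local sums.

\medskip\noindent\textbf{Bounding the mean.} By \eqref{split}, $\|\E e_k\|\le(1+o(1))(\sqrt{L_1}/\mu)\,b\,k^{-\alpha}$ for $k\ge T$. This gives the second term.

\medskip\noindent\textbf{Bounding the variance of one machine.} Let $\pi_{j,k}=\prod_{l=j}^{k-1}(1-\mu\gamma_l)$. For $T\le j\le k$, conditioning on the past at time $j$ gives
\[
\E\langle e_j',e_k'\rangle\le\pi_{j,k}\E\|e_j'\|^2\le(1+o(1))\frac{L_1}{2\mu}\gamma_j\pi_{j,k}.
\]
For $k\ge T$, we have
\[
\sum_{j=T}^{k-1}\gamma_j\pi_{j,k}\le\frac1\mu,\qquad \gamma_k\sum_{l\ge k}\pi_{k,l}\le\frac{1+o(1)}\mu.
\]
Both bounds follow by telescoping, from $\mu\gamma_j\pi_{j,k}\le\pi_{j+1,k}-\pi_{j,k}$ and from $\pi_{k,l}/\gamma_l-\pi_{k,l+1}/\gamma_{l+1}=(\mu+o(1))\pi_{k,l}$ respectively. Using $2w_jw_k\le w_j^2+w_k^2$, we obtain
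\[
\E\Big\|\sum_kw_ke_k'\Big\|^2\le(1+o(1))\frac{L_1}{\mu^2}\sum_kw_k^2.
\]
Finally, since $\alpha>1/2$,
\[
\E\Big\|\sum_kw_ke_k''\Big\|^2\le K\Big(\sum_kw_k\gamma_k\Big)^2\le K\sum_{k\ge T}\gamma_k^2\sum_kw_k^2=o(1)\sum_kw_k^2.
\]
Minkowski's inequality gives the first term.
\end{proof}

\subsection{Proof of Theorems \ref{th:up} and \ref{th:pasg}}

\noindent\textbf{The weighted estimate.} By \eqref{tinf}, Lemma~\ref{lem:weights} applies to $w_{i,k}=\omega_k/\nu$ when $N$ is large. By \eqref{foc}, the bracket in that lemma equals $F(t_*)/\nu^2=1/\nu$. This proves Theorem~\ref{th:up}. If the weights are computed with $b'$, giving an effective sample size $\nu'$, the bracket is at most $\max(1,b^2/b'^2)/\nu'$. Since $\nu'\ge\min(1,b^2/b'^2)\nu$, the remark on unknown $b$ follows.

\medskip\noindent\textbf{Upper bound for PASG.} Apply Lemma~\ref{lem:weights} with $w_{i,k}=1/n$ for $k\ge T$, and use $\sum_{k\le n_i}k^{-\alpha}\le n_i^{1-\alpha}/(1-\alpha)$. The terms with $k<T$ have total $L^2$ norm at most $KTp/n$. This is $o(n^{-1}\sum_in_i^{1-\alpha})$ as $\min_in_i\to\infty$.

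\medskip\noindent\textbf{Lower bound for PASG.} Fix $\lambda\in(\mu,\Lambda)$. A problem on a subspace of $H$ containing $m_1$ extends to $H$ by adding $\frac\lambda2\|h^\perp\|^2$ to $g$, where $h^\perp$ is the component orthogonal to the subspace. This preserves (A1)--(A3) and the iterates. We may therefore take $H=\R$ and, by translation, $m_1=0$.

Let $G'(h)=\lambda h+\psi(h)$, where $\psi(h)$ is $Ch^2$ times a smooth cutoff with values in $[0,1]$ which equals $1$ near $0$. If the cutoff is rescaled to a small enough interval, (A1) and (A2) hold with $m=0$. Take additive noise equal to $\pm\sqrt{L_1}$ with equal probabilities.

By Lemma~\ref{lem:chung}, $\E(e_k')^2\sim L_1\gamma_k/(2\lambda)$, and by \eqref{split} the same holds for $\E e_k^2$. Since $\psi(h)=Ch^2+O(h^4)$ on $\R$, \eqref{mom} gives $\E\psi(e_k)\sim CL_1\gamma_k/(2\lambda)$. The recursion $\E e_{k+1}=(1-\lambda\gamma_k)\E e_k-\gamma_k\E\psi(e_k)$ then yields $\E e_k\sim-CL_1\gamma_k/(2\lambda^2)$. For the variance, write
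\[
\lambda\sum_{k\le M}e_k=\sum_{k\le M}\xi_{k+1}+\sum_{k\le M}\frac{e_k'-e_{k+1}'}{\gamma_k}+\lambda\sum_{k\le M}e_k''.
\]
By summation by parts and \eqref{split}, the last two sums have $L^2$ norms $O(M^{\alpha/2})$ and $O(M^{1-\alpha})$, which are both $o(\sqrt M)$. As $M\to\infty$, the sum $\sum_{k\le M}e_k$ thus has variance equivalent to $ML_1/\lambda^2$ and mean equivalent to $-c_\gamma CL_1M^{1-\alpha}/(2\lambda^2(1-\alpha))$. Summing over the machines and letting $\lambda\downarrow\mu$ proves Theorem~\ref{th:pasg}.

\subsection{An information inequality for the runs}
The next lemma is a case of the multivariate van Trees inequality \cite{GL}. We include its short proof. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{lem}\label{lem:vt}
Let $V$ be a $D$-dimensional subspace of $\R^d$ and $\Theta=\{\theta\in V:\|\theta\|\le\delta\}$. Consider problems $g_\theta(X,h)=G_\theta(h)-\phi(X,h)$, $\theta\in\Theta$, in which $\phi$ and the law of $X$ do not depend on $\theta$. Suppose that $G_\theta(h)$ is smooth in $(\theta,h)$ and that the Jacobian $J_\theta(h)=\partial_\theta\nabla G_\theta(h):V\to\R^d$ is bounded. Suppose also that, at each point $h$, either $\nabla_h\phi(X,h)\sim\mathcal N(0,\sigma^2I/d)$ or $\nabla G_\theta(h)$ does not depend on $\theta$. Then every estimate satisfies
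\[
\sup_{\theta\in\Theta}\E_\theta\|\check m-\theta\|^2\ge\Big(\frac{c_D}{\delta^2}+\frac{d\,\mathcal I}{\sigma^2D^2}\Big)^{-1},\qquad \mathcal I=\sup_{\theta\in\Theta}\sum_{i,k}\E_\theta\|J_\theta(m_{i,k})\|_F^2,
\]
where $c_D=(1+D^{-1/2})(1+2D^{-1/2}+2D^{-1})$.
\end{lem}
\begin{proof}
Put $\Delta_\theta=\nabla G_\theta-\nabla G_0$. Given the past, $Y_{i,k}$ is either Gaussian with mean $\nabla G_\theta(m_{i,k})$ or has a law which does not depend on $\theta$. The likelihood ratio of the observations with respect to $\PP_0$ is therefore
\[
\ell_\theta=\exp\Big\{\frac d{\sigma^2}\sum_{i,k}\Big(\langle\Delta_\theta(m_{i,k}),Y_{i,k}-\nabla G_0(m_{i,k})\rangle-\tfrac12\|\Delta_\theta(m_{i,k})\|^2\Big)\Big\}.
\]
Under $\PP_\theta$, the score
\[
\nabla_\theta\log\ell_\theta=\frac d{\sigma^2}\sum_{i,k}J_\theta(m_{i,k})^\top\big(Y_{i,k}-\nabla G_\theta(m_{i,k})\big)
\]
is a sum of martingale differences. It is centered, and its second moment is at most $d\,\mathcal I/\sigma^2$.

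Give $\theta$ the density $\varpi(\theta)\propto(1-\|\theta\|^2/\delta^2)^q$ on $\Theta$, with $q=1+\sqrt D$. Then $B=\|\theta\|^2/\delta^2$ has the law $\mathrm{Beta}(D/2,q+1)$, and
\[
\E\|\nabla\log\varpi\|^2=\frac{4q^2}{\delta^2}\,\E\frac B{(1-B)^2}=\frac{qD(D+2q)}{(q-1)\delta^2}=\frac{c_DD^2}{\delta^2}.
\]
By projection, we may assume that $\check m\in\Theta$. Since $\varpi$ vanishes on the boundary of $\Theta$, integration by parts in $\theta$ gives $\E\langle\check m-\theta,\nabla_\theta\log(\ell_\theta\varpi)\rangle=D$ under the joint law. The score is centered given $\theta$, so the Cauchy--Schwarz inequality yields
\[
D^2\le\E\|\check m-\theta\|^2\Big(\frac{c_DD^2}{\delta^2}+\frac{d\,\mathcal I}{\sigma^2}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}
Fix $\eps\in(0,1/20)$ such that $(1+\eps)\mu<\Lambda$. It suffices to prove (i) and (ii) with the factor $1-O(\eps)$, where the implied constant is absolute. Set
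\begin{equation}\label{par}
\lambda=(1+\eps)\mu,\quad \sigma^2=(1-\eps)L_1,\quad r^2=(1-6\eps)\frac{\sigma^2c_\gamma t_*^{-\alpha}}{2\lambda},\quad \delta=(1-6\eps)\frac{Cr^2}\lambda.
\end{equation}
In this subsection, the constants $K$, and the thresholds meant by ``$r$ small'' and ``$d$ large'', depend only on $\eps$ and the parameters. By \eqref{tinf}, $r$ is small when $N$ is large.

By the extension described above, we may work in $\R^d=\R^2\times\R^D$, with $d=D+2$. Write $h=(y,z)$ and choose the origin so that $m_1=(R/2,0,\dots,0)$. Let
\[
V=\{0\}\times\R^D,\qquad \Theta=\{\theta\in V:\|\theta\|\le\delta\},\qquad \mathcal S=\{(y,z):\|y\|\ge r,\ \|z\|\le\eps\|y\|/2\}.
\]
We build objectives whose gradients all agree on $\mathcal S$, and a noise which keeps the early iterates in $\mathcal S$. We then show that a later iterate carries at most about a fraction $\omega_k^2$ of the information of one direct observation of $\theta$.

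\medskip\noindent\textbf{The objectives.} Choose a smooth nondecreasing function $\rho$ which equals $0$ on some interval $[0,s_0]$, $s_0>0$, equals $1$ on $[1,\infty)$, and satisfies
\[
\rho'(s)\le2(1+\eps)s,\qquad \rho(s)\ge\min(s^2,1)-\eps^2.
\]
For instance, take $\rho'$ proportional to $2s$ times a cutoff close to the indicator of $(0,1)$. Choose also a smooth function $\chi$ with $|\chi|\le\eps$, $0\le\chi'\le1$, and $\chi(s)=s$ for $|s|\le\eps/2$. For $\|v\|\le1$, write $\hat x=x/\|x\|$ and $s=\langle v,\hat x\rangle$, and define
\[
Q(x,v)=\|x\|\,\rho(\|x\|)\,\chi(s),\qquad G_\theta(h)=\frac\lambda2\|h-\theta\|^2+\lambda\delta r\,Q\Big(\frac hr,\frac\theta\delta\Big),
\]
with $Q=0$ near $x=0$. From now on, $x=h/r$ and $v=\theta/\delta$. The function $\rho$ and its derivative are evaluated at $\|x\|$, and $\chi$ and its derivatives at $s$. We have
\begin{equation}\label{grad}
\nabla G_\theta(h)=\lambda(h-\theta)+\lambda\delta\nabla_xQ,\qquad \nabla_xQ=\rho\chi'\,(v-s\hat x)+(\rho+\|x\|\rho')\chi\,\hat x.
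\end{equation}
In particular,
\begin{equation}\label{gradQ}
\|\nabla_xQ\|\le\rho+\eps(\rho+\|x\|\rho')\le(1+5\eps)\min(\|x\|^2,1).
\end{equation}

Let us check (A1) and (A2). The function $Q(\cdot,v)$ vanishes for $\|x\|\le s_0$ and is homogeneous of degree one for $\|x\|\ge1$. In between, the first two derivatives of $\|x\|$ and $s$ have operator norms bounded independently of $d$. Hence $\|\nabla_x^2Q\|_{op}\le K$ and $\|\nabla^2G_\theta-\lambda I\|_{op}\le K\delta/r\le Kr$. For $r$ small, we also have $\delta<\min(s_0r,R/2)$. So (A1) holds, with $m=\theta$ and $\Gamma=\lambda I$.

By \eqref{par} and \eqref{gradQ}, the remainder $\lambda\delta\nabla_xQ$ has norm at most $(1-\eps)C\|h\|^2$. It vanishes unless $\|h\|\ge s_0r$, and in that case $\|h-\theta\|\ge(1-Kr)\|h\|$. So (A2) holds for $r$ small.

We shall use three other consequences of \eqref{grad}. First, $\nabla_xQ=v$ when $\|x\|\ge1$ and $|s|\le\eps/2$, so that
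\begin{equation}\label{silent}
\nabla G_\theta(h)=\lambda h\quad\text{and}\quad J_\theta(h)=0\qquad\text{for all }h\in\mathcal S,\ \theta\in\Theta.
\end{equation}
Second, for all $h$,
\begin{equation}\label{drift}
\|\nabla G_\theta(h)-\lambda h\|\le3\lambda\delta\le Kr^2.
\end{equation}
Third, $J_\theta(h)/\lambda$ is the restriction to $V$ of
\[
-(1-\rho\chi')I+\big[\rho\chi''\,(v-s\hat x)+\|x\|\rho'\chi'\,\hat x\big]\hat x^\top.
\]
The second term has rank at most one and norm at most $K$. Therefore
\begin{equation}\label{jac}
\frac{\|J_\theta(h)\|_F^2}{\lambda^2D}\le(1-\rho\chi')^2+\frac K{\sqrt d}.
\end{equation}

\medskip\noindent\textbf{The noise.} Let $\eta\in(0,1/d]$. It will be chosen last, and no constant $K$ depends on it. Let $X=(Z,U)$, where $Z\sim\mathcal N(0,I/d)$ and $U$ is uniform on $[0,2\pi]$ and independent of $Z$. Take a smooth $2\pi$-periodic function $f$ of mean zero such that
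\[
|f|\le\eta,\qquad|f'|\le1,\qquad\PP(|f'(U)|\ne1)\le\eta.
\]
A triangle wave of high frequency with rounded corners will do. For $y\ne0$, put $W(h)=\|y\|f(\arg y+U)$. Its gradient lies in the plane $\{z=0\}$, with radial component $f(\arg y+U)$ and tangential component $f'(\arg y+U)$.

Let $\beta:\R^d\to[0,\pi/2]$ be a smooth function which vanishes outside $\mathcal S$, equals $\pi/2$ on
\[
\mathcal S_0=\{\|y\|^2\ge(1+\eps)r^2,\ \|z\|\le\eps\|y\|/4\},
\]
and satisfies $\|h\|\,\|\nabla\beta(h)\|\le K$. A product of fixed cutoffs in $\|y\|/r$ and in $\|z\|^2/\|y\|^2$ has these properties. Define
\[
\phi(X,h)=\sigma\big[\langle Z,h\rangle\cos\beta(h)+W(h)\sin\beta(h)\big],\qquad g_\theta=G_\theta-\phi.
\]
Then $\phi$ is centered, and so is the noise
\begin{equation}\label{noise}
\xi(h)=\sigma\big[Z\cos\beta+\nabla W\sin\beta\big]+\sigma\big[W\cos\beta-\langle Z,h\rangle\sin\beta\big]\nabla\beta.
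\end{equation}
It equals $\sigma Z$ outside $\mathcal S$ and $\sigma\nabla W$ on $\mathcal S_0$. By \eqref{silent}, the hypotheses of Lemma~\ref{lem:vt} hold.

The last term of \eqref{noise} has $L^4$ norm at most $K/\sqrt d$. The variables $\|Z\|^2-1$, $\|\nabla W\|^2-1$ and $\langle Z,\nabla W\rangle$ have $L^2$ norms at most $K/\sqrt d$. Moreover, $|\langle\nabla W,h\rangle|\le\eta\|h\|$ and $\nabla W$ is orthogonal to $V$. It follows that, for all $h$,
\begin{equation}\label{noisemom}
\E\big(\|\xi(h)\|^2-\sigma^2\big)^2\le\frac Kd,\qquad \E\langle\xi(h),h\rangle^2\le\frac{K\|h\|^2}d,\qquad \E\langle\xi(h),v\rangle^2\le\frac Kd.
\end{equation}
For $d$ large, the first bound gives $\E\|\xi(h)\|^4\le L_1^2$, which implies (A3). All the problems $g_\theta$ thus belong to $\mathcal P$.

\medskip\noindent\textbf{The reference radius.} Fix $\theta\in\Theta$ and one machine. Our aim is to bound
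\[
j_k=\frac{\E_\theta\|J_\theta(m_k)\|_F^2}{\lambda^2D}.
\]
Define $a_1=R^2/4$ and $a_{k+1}=(1-\lambda\gamma_k)^2a_k+\sigma^2\gamma_k^2$. This sequence is positive and depends only on $\eps$ and the parameters. By Lemma~\ref{lem:chung},
\[
a_k\sim\frac{\sigma^2\gamma_k}{2\lambda}=\frac{r^2(t_*/k)^\alpha}{1-6\eps}.
\]
Hence $a_k\ge\gamma_k/K$ for all $k$, and $a_k\ge(1+6\eps)r^2(t_*/k)^\alpha$ beyond a fixed index. The finitely many earlier terms exceed $2r^2$ when $r$ is small. Since $1-\omega_k=\min(1,(t_*/k)^\alpha)$, we get
\begin{equation}\label{ak}
a_k\ge(1+6\eps)(1-\omega_k)r^2\qquad\text{for all }k\ge1.
\end{equation}
Call $k$ \emph{early} if $\omega_k\le\eps$, and \emph{late} otherwise. The early indices form an initial segment, on which $a_k\ge(1+4\eps)r^2$.

\medskip\noindent\textbf{Bounding $j_k$ for early indices.} Suppose that $m_k$ lies in the plane $\{z=0\}$ and in $\mathcal S_0$. Then $m_{k+1}=(1-\lambda\gamma_k)m_k+\sigma\gamma_k\nabla W(m_k)$ also lies in the plane. With conditional probability at least $1-\eta$, the tangential component of $\nabla W(m_k)$ is $\pm1$, and then
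\[
\|m_{k+1}\|^2=\big((1-\lambda\gamma_k)\|m_k\|+\sigma\gamma_kf_k\big)^2+\sigma^2\gamma_k^2\qquad\text{for some }|f_k|\le\eta.
\]
In that case, the triangle inequality in $\R^2$ gives
\[
\big|\|m_{k+1}\|-\sqrt{a_{k+1}}\big|\le|1-\lambda\gamma_k|\,\big|\|m_k\|-\sqrt{a_k}\big|+\sigma\gamma_k\eta.
\]
Since $\|m_1\|=\sqrt{a_1}$, Lemma~\ref{lem:chung} with $q=0$ shows that this deviation stays below $K\eta$ as long as all the steps are of this kind. Take $\eta$ such that $K\eta\le(\sqrt{1+4\eps}-\sqrt{1+\eps})r$. By induction, $m_k$ then lies in the plane and in $\mathcal S_0$ for every early $k\le N$, with probability at least $1-N\eta$. By \eqref{silent} and \eqref{jac},
\begin{equation}\label{early}
j_k\le KN\eta\qquad\text{for early }k\le N.
\end{equation}

\medskip\noindent\textbf{Concentration of the iterates.} Let $u_1=m_1$ and $u_{k+1}=(1-\lambda\gamma_k)u_k+\gamma_k\xi_{k+1}$, where $\xi_{k+1}$ is the noise drawn at the actual iterate $m_k$. By \eqref{drift}, \eqref{noisemom} and Lemma~\ref{lem:chung},
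\begin{equation}\label{uk}
\|m_k-u_k\|\le Kr^2,\qquad \E\|u_k\|^2\le K\gamma_k,\qquad \E\langle v,u_k\rangle^2\le K\gamma_k/d.
\end{equation}
The last bound uses $\langle v,u_1\rangle=0$. Put $\zeta=d^{-1/2}+r$, and let $\mathcal F_k$ be the past at time $k$. We claim that
\begin{equation}\label{radial}
\E\big[\langle u_k,\xi_{k+1}\rangle^2\mid\mathcal F_k\big]\le K\zeta^2\|u_k\|^2.
\end{equation}
If $m_k\notin\mathcal S$, the left-hand side equals $\sigma^2\|u_k\|^2/d$. If $m_k\in\mathcal S$, then $\|m_k\|\ge r$, so $\|m_k-u_k\|\le Kr\|m_k\|$ and $\|m_k\|\le2\|u_k\|$ for $r$ small. The claim then follows from the first two bounds of \eqref{noisemom}.

Now $\|u_k\|^2-a_k=A_k+B_k$, where $A_1=B_1=0$ and
\begin{align*}
A_{k+1}&=(1-\lambda\gamma_k)^2A_k+\gamma_k^2\big(\|\xi_{k+1}\|^2-\sigma^2\big),\\
B_{k+1}&=(1-\lambda\gamma_k)^2B_k+2\gamma_k(1-\lambda\gamma_k)\langle u_k,\xi_{k+1}\rangle.
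\end{align*}
The last term is a martingale difference. By \eqref{noisemom}, \eqref{uk} and \eqref{radial},
\[
\E|A_{k+1}|\le(1-\lambda\gamma_k)^2\E|A_k|+K\zeta\gamma_k^2,\qquad \E B_{k+1}^2\le(1-\lambda\gamma_k)^4\E B_k^2+K\zeta^2\gamma_k^3.
\]
Lemma~\ref{lem:chung} gives $\E\big|\|u_k\|^2-a_k\big|\le K\zeta\gamma_k$. Since $a_k\ge\gamma_k/K$, Markov's inequality shows that the event
\[
E_k=\big\{\|u_k\|^2\ge(1-\eps)a_k,\ \ |\langle v,u_k\rangle|\le\eps\sqrt{a_k}/5\big\}
\]
has probability at least $1-K\zeta$.

\medskip\noindent\textbf{Bounding $j_k$ for late indices.} We evaluate \eqref{jac} at $h=m_k$ on the event $E_k$, with $r$ small. If $\|m_k\|\le s_0r$, then $\rho=0$. Otherwise $\|m_k-u_k\|\le Kr\|m_k\|$. Together with $|\langle v,u_k\rangle|\le\eps\|u_k\|/4$, this gives $|s|\le\eps/2$, so $\chi'=1$. In both cases, $1-\rho\chi'=1-\rho$. Furthermore, \eqref{ak} and \eqref{uk} give $\|m_k\|/r\ge\sqrt{(1+4\eps)(1-\omega_k)}-Kr$. Hence, for every $k$,
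\begin{equation}\label{radius}
1-\rho\chi'=1-\rho\quad\text{and}\quad\frac{\|m_k\|^2}{r^2}\ge(1+4\eps)(1-\omega_k)-\eps^2\qquad\text{on }E_k.
\end{equation}
For late $k$, the lower bound on $\rho$ now gives $1-\rho\le\omega_k+2\eps^2\le(1+2\eps)\omega_k$ on $E_k$. Off $E_k$, we use $0\le1-\rho\chi'\le1$. Thus
\begin{equation}\label{late}
j_k\le(1+2\eps)^2\omega_k^2+K\zeta\le(1+6\eps)\omega_k^2\qquad\text{for late }k,
\end{equation}
as soon as $K\zeta\le\eps^3$, which holds for $d$ large and $r$ small.

\medskip\noindent\textbf{Proof of (i).} Fix $d=d_0$ and $N_0$ so that all the preceding conditions hold when $N\ge N_0$. Given the allocation, decrease $\eta$ until $KnN\eta\le\eps\nu$ in \eqref{early}. The bounds \eqref{early} and \eqref{late} are uniform in $\theta$, so
\begin{equation}\label{info}
\mathcal I\le\lambda^2D\Big[(1+6\eps)\sum_{i,k}\omega_k^2+\eps\nu\Big].
\end{equation}
By \eqref{par},
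\[
\frac{\sigma^2}{\lambda^2\delta^2}=\frac{4\lambda^2t_*^{2\alpha}}{(1-6\eps)^4C^2\sigma^2c_\gamma^2}=(1+O(\eps))\frac{t_*^{2\alpha}}{b^2}.
\]
We may also assume that $c_D$ and $d/D$ are at most $1+\eps$. Lemma~\ref{lem:vt} then gives
\[
\mathcal R\ge(1-O(\eps))\frac{\sigma^2}{\lambda^2}\Big[\frac{t_*^{2\alpha}}{b^2}+\sum_{i,k}\omega_k^2+\eps\nu\Big]^{-1}=(1-O(\eps))\frac{L_1}{\mu^2\nu}.
\]

\medskip\noindent\textbf{Proof of (ii).} Keep the objectives and take $\beta\equiv0$, so that the noise is $\sigma Z$ everywhere. We lose \eqref{early}, but \eqref{radial} now holds with $\zeta=d^{-1/2}$. The bound on $\PP(E_k)$, as well as \eqref{radius} and \eqref{late}, holds with this value of $\zeta$. For early $k$, \eqref{radius} gives $\|m_k\|\ge r$ on $E_k$, so that $1-\rho\chi'=0$ there and $j_k\le K/\sqrt d$. Since $\dim H=\infty$, we can choose $d\ge d_0$ after the allocation, with $Kn/\sqrt d\le\eps\nu$. Then \eqref{info} holds and we conclude as in (i).

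\medskip\noindent\textbf{Proof of (iii).} Fix one admissible value of $\eps$, depending only on the parameters. We repeat the construction with $d=2$ and $h=y$. We now take $\mathcal S=\{\|h\|\ge r\}$, any line through the origin for $V$ (so $D=1$), and $\chi(s)=s$. Then $Q(x,v)=\rho(\|x\|)\langle v,x\rangle$, so \eqref{silent} still holds, and $\|J_\theta\|_F\le K$.

By \eqref{noise}, $\E\|\xi(h)\|^4/\sigma^4$ is bounded by a constant depending only on $\eps$. We replace $\sigma$ by a positive constant small enough for (A3) to hold. We define $r$ by \eqref{par} with this $\sigma$, and we put $\delta=Cr^2/(4\lambda)$. Since $\|\nabla_xQ\|\le3(1+\eps)\min(\|x\|^2,1)$ and $3(1+\eps)<4$, the verification of (A1) and (A2) is unchanged.

The proofs of \eqref{ak} and \eqref{early} did not use that $d$ is large. For $\eta$ small enough, the early indices therefore contribute at most $\nu$ to $\mathcal I$. The number of pairs $(i,k)$ with $k$ late is at most $\eps^{-2}\sum_{i,k}\omega_k^2\le\eps^{-2}\nu$. Hence $\mathcal I\le K\nu$. Finally, $\delta^{-2}\le Kt_*^{2\alpha}\le K\nu$, and Lemma~\ref{lem:vt} gives $\mathcal R\ge c/\nu$.

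\subsection{Proof of Corollary \ref{cor}}
If $\dim H=\infty$, Theorems~\ref{th:up} and~\ref{th:low} give $\mathcal R\sim L_1/(\mu^2\nu)$. For (i) and (ii), it remains to evaluate $\nu$.

\medskip\noindent\textbf{Proof of (i).} Put $t_0=n^{1/(2\alpha)}$ and $M(t)=\sum_i\min(n_i,t)$. The function $M$ is concave and nondecreasing, with $M(0)=0$. For $t\ge1$, the number of pairs $(i,k)$ with $k\le t$ lies between $M(t)/2$ and $M(t)$.

Suppose that $M(t_0)=o(n)$. Since $t_*^{2\alpha}\le b^2n$, concavity gives $M(At_*)=o(n)$ for every fixed $A>1$. Also, $\nu\ge(1-A^{-\alpha})^2(n-M(At_*))$. Letting $A\to\infty$ yields $\nu\sim n$.

Conversely, for fixed $s\in(0,1)$ and $n$ large,
\[
\nu\le F(st_0)\le\frac{s^{2\alpha}n}{b^2}+n-\frac s2M(t_0).
\]
If $\nu\sim n$, then $\limsup M(t_0)/n\le2s^{2\alpha-1}/b^2$. Since $\alpha>1/2$, letting $s\to0$ gives $M(t_0)=o(n)$.

\medskip\noindent\textbf{Proof of (ii).} For real $a>0$, define
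\[
\Phi(a)=\min_{0\le\tau\le1}\Big\{\frac{(\tau a)^{2\alpha}}{b^2}+pa\int_\tau^1\big(1-(\tau/u)^\alpha\big)^2du\Big\}.
\]
Since $\omega_k(t)$ is nondecreasing in $k$, comparing sums with integrals gives
\[
\Phi(N)\le\nu\le\Phi(N+1)\le(1+1/N)^2\,\Phi(N).
\]
The result follows from $\Phi(N)=n\,\mathcal E(\vartheta)$.

\medskip\noindent\textbf{Proof of (iii).} The upper bound is given by Theorem~\ref{th:pasg}. The lower bound follows from Theorem~\ref{th:low}(iii) and from $\nu\le\min(F(0),F(N))=\min(n,N^{2\alpha}/b^2)$, with $N=n/p$.

\end{document}
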